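\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\tr{\mathrm{tr}}
\def\vol{\mathrm{vol}}

\title{Truthful linear regression via volume sampling,\\
and why it needs the square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The columns of a public $d\times n$ matrix are divided among agents. Each agent
privately knows the labels of its columns and wants the learned weight vector
to fit its own data. We ask for which convex losses there is a randomized
estimator that never rewards a lie, whatever its coins, and whose expected
total loss is within a bounded factor of the optimum. We show that for $d\ge2$
the square loss is the only one.

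For the square loss we extend volume sampling from single columns to
orthonormal combinations of the columns of each agent. This gives the factor
$d^2+1$ for any number of agents and any dataset sizes. In the plane we obtain
an unbiased estimator with the optimal factor $3$. For every other convex loss,
however close to quadratic, no finite factor is possible even for two agents in
the plane.
\end{abstract}

\section{Introduction}

Let $X\in\R^{d\times n}$ be a matrix of rank $d$ whose columns are split among
$m$ agents, so that $X=[X_1,\dots,X_m]$ with $X_i\in\R^{d\times n_i}$. We call
this a \emph{design}. The design is public, but the labels $y_i\in\R^{n_i}$ are
known only to agent $i$. A learner asks for the labels and publishes one weight
vector $w\in\R^d$. Agent $i$ cares about $L_i(w)$ and the learner cares about
$L(w)$, where
\[
L_i(w)=\sum_{a=1}^{n_i}\ell\big((X_i^\top w-y_i)_a\big),\qquad
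L(w)=\sum_{i=1}^mL_i(w).
\]
A \emph{loss} is any convex function $\ell:\R\to[0,\infty)$ that vanishes at
$0$ and nowhere else. We write $w^*$ for a minimizer of $L$.

A rule $f:\R^n\to\R^d$ is \emph{truthful} if
$L_i(f(y))\le L_i(f(y_i',y_{-i}))$ for all $y$, $i$ and $y_i'$, where $L_i$ is
computed from $y_i$ on both sides. A \emph{truthful mechanism} is a random
truthful rule, drawn without looking at the labels. This notion is also called
universal truthfulness. A lie does not help even an agent who has seen the
coins, so nothing is assumed about attitudes to risk. There are no payments.
The mechanism has \emph{ratio} $\rho$ if $\E[L(f(y))]\le\rho\,L(w^*)$ for every
$y$. Let $\rho_d(\ell)$ be the infimum of those $\rho$ for which every
$d$-dimensional design has a truthful mechanism of ratio $\rho$.

Derezi\'nski and Warmuth \cite{dw} proved that interpolating a set $S$ of $d$
columns, drawn with probability proportional to $\det(X_S)^2$, has ratio $d+1$
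for the square loss. If every agent owns a single column, then this estimator
is truthful, because each agent is either fitted exactly or ignored
\cite{huang}. The argument fails for datasets. An agent with one column inside
$S$ and another outside can distort the first label to improve the fit of the
second. Letting a random agent choose $w$ is truthful, but has unbounded ratio
when different agents are sensitive to different coordinates of $w$.

We determine for which losses the ratio can be bounded. For every $d\ge2$,
\[
d+1\le\rho_d(\ell)\le d^2+1\quad\text{if $\ell(r)=cr^2$},\qquad\qquad
\rho_d(\ell)=\infty\quad\text{for every other loss.}
\]
The upper bound (Theorem \ref{t:loss}) comes from a new form of volume
sampling. Each agent contributes a few orthonormal combinations of its
equations, $d$ in total, and the learner solves them exactly. This is truthful
precisely when the combinations are a critical point of the volume that they
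span. For $d=2$ we close the gap: the optimal ratio is $3$, and an unbiased
estimator attains it (Theorem \ref{t:plane}).

The impossibility (Theorem \ref{t:other}) assumes no smoothness or symmetry. It
covers $|r|^p$ for all $p\in[1,\infty)\setminus\{2\}$, the Huber, quantile and
expectile losses, and every small convex perturbation of $r^2$. This reverses
the picture for one column per agent, where exact minimization is truthful for
the absolute loss and can be manipulated for the square loss \cite{dfp}.

\section{Related Work}

The model is due to Dekel, Fischer and Procaccia \cite{dfp}. For agents with
datasets and the absolute loss they gave a truthful rule of ratio $3$ in one
dimension, and conjectured that only dictatorships remain in higher dimensions.
We do not classify all truthful rules, but Theorem \ref{t:other} shows that the
ratio is unbounded, also with randomization. Theorem \ref{t:loss} shows that the
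square loss is an exception. We know of no earlier truthful mechanism for
arbitrary datasets in dimension $d\ge2$ whose ratio depends only on $d$.

Much more is known for one column per agent. Feldman and Wilf \cite{fw} showed
that a random dictator has ratio $2$ for fitting a constant. Chen, Podimata,
Procaccia and Shah \cite{cpps} constructed truthful rules in every dimension
and studied their square loss. Huang, Pan, Mitzenmacher, Tambe and Chen
\cite{huang} used the estimator of \cite{dw} as a mechanism. They also showed
that fitting only $b\le d$ sampled agents exactly gives the ratio
$(d+1)/(d-b+1)$, and built from this mechanisms that are truthful in
expectation, which is a weaker requirement. Proposition \ref{p:lower} below
concerns this single column model. We include it for completeness and claim no
priority for it.

Bounding coefficients by maximizing a determinant is classical \cite{gt}, as is
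the double counting of exchanges in volume sampling \cite{drvw}. When every
agent contributes one equation, our criticality condition is a system known
from signal processing \cite{yeredor}. The impossibility proof uses the option
sets of Barber\`a and Peleg \cite{bp}. Zhou \cite{zhou} proved that truthful
rules with a range of dimension at least two are dictatorial when agents may
hold arbitrary convex quadratic costs, and Section \ref{s:A} is a quantitative
argument in that tradition. It does not reach losses close to $r^2$, because
the public design then confines the costs of an agent to a narrow family of
shapes. Section \ref{s:B} handles these losses by a monotonicity formula across
scales.

\section{Truthful estimators}\label{s:square}

In this section $\ell(r)=r^2$, and $\|\cdot\|$ denotes the Euclidean or
spectral norm. A \emph{shape} is a vector $k$ of $m$ nonnegative integers with
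sum $d$. Agent $i$ is \emph{active} if $k_i\ge1$. At most
\[
q=\min\{d,m\}
\]
agents are active. A \emph{frame} of shape $k$ is a tuple $Q=(Q_1,\dots,Q_m)$
in which $Q_i\in\R^{n_i\times k_i}$ has orthonormal columns. It defines a
square subproblem with matrix $X_Q=[X_1Q_1,\dots,X_mQ_m]$ and labels
$y_Q=(Q_i^\top y_i)_{i\le m}$. If $X_Q$ is invertible, split
$X_Q^{-\top}=[V_1,\dots,V_m]$ into blocks of the same widths. The solution of
the subproblem is
\[
w(Q)=X_Q^{-\top}y_Q=\sum_iV_iQ_i^\top y_i .
\]
Such a frame is \emph{critical} if it is a critical point of $\log|\det X_Q|$
among the frames of its shape.

\begin{lemma}\label{l:key}
A frame with invertible $X_Q$ is critical if and only if $X_i^\top V_i=Q_i$ for
all $i$. In that case $y\mapsto w(Q)$ is truthful. Conversely, every linear
truthful rule with $f(X^\top w)=w$ for all $w$ comes from a critical frame.
\end{lemma}
\begin{proof}
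Since $Q_i^\top X_i^\top V_i=I$, we have $X_i^\top V_i=Q_i+E_i$ with
$Q_i^\top E_i=0$. A direction $\dot Q$ is tangent when every $Q_i^\top\dot Q_i$
is skew symmetric. The derivative in such a direction is
$\sum_i\tr(V_i^\top X_i\dot Q_i)=\sum_i\tr(E_i^\top\dot Q_i)$. The direction
$\dot Q_i=E_i$ is tangent, so $Q$ is critical exactly when all $E_i$ vanish.

The residual $r_i=X_i^\top w(Q)-y_i$ satisfies $Q_i^\top r_i=0$. If agent $i$
reports $y_i+\delta$, its true residual becomes
$r_i+X_i^\top V_iQ_i^\top\delta$. For a critical frame its loss is then
$\|r_i\|^2+\|Q_i^\top\delta\|^2$, which proves truthfulness.

For the converse let $f(y)=Ny$ and $H=X^\top N$, with diagonal blocks $H_{ii}$.
The first order condition for truthfulness is $H_{ii}^\top(Hy-y)_i=0$ for all
$y$. In particular $H_{ii}^\top H_{ii}=H_{ii}^\top$, so $H_{ii}$ is an
orthogonal projection $Q_iQ_i^\top$. The ranks add up to
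$\tr H=\tr(NX^\top)=d$. The first order condition now says $X_Q^\top Ny=y_Q$
for all $y$. Hence $X_Q$ is invertible and $f(y)=w(Q)$. Finally
$H_{ii}=X_i^\top V_iQ_i^\top$ gives $X_i^\top V_i=Q_i$.
\end{proof}

\subsection{Volume sampling of frames}

Let $\vol(k)$ be the maximum of $|\det X_Q|$ over the frames of shape $k$, and
$0$ if there are none. For each shape with $\vol(k)>0$ fix a maximizing frame
$Q^k$. The mechanism draws a shape with probability
\begin{equation}\label{e:dist}
P(k)=\frac{\vol(k)^2}{Z},\qquad Z=\sum_k\vol(k)^2,
\end{equation}
and returns $w(Q^k)$. Here $Z>0$ because $X$ has rank $d$. A maximizer is
critical, so the mechanism is truthful. When all $n_i$ equal $1$, it is the size
$d$ volume sampling of \cite{dw}. The next lemma controls the effect of one
agent's labels on another agent's predictions.

\begin{lemma}\label{l:exchange}
For the frame $Q^k$, every active agent $i$ and every agent $j$,
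\[
\|X_j^\top V_i\|\le\frac{\vol(k-e_i+e_j)}{\vol(k)} .
\]
\end{lemma}
\begin{proof}
Take unit vectors $b,c$ with $b^\top X_j^\top V_ic=\|X_j^\top V_i\|$.
Multiplying $Q_i$ on the right by an orthogonal matrix does the same to $V_i$,
so we may assume $c=e_1$. Delete the first column of $Q_i$ and append $b$ to
$Q_j$. By Cramer's rule this multiplies $|\det X_Q|$ by
$b^\top X_j^\top V_ie_1$. If the result is nonzero, orthonormalize the new
$Q_j$. Its columns had unit length, so this does not decrease $|\det X_Q|$. We
obtain a frame of shape $k-e_i+e_j$.
\end{proof}

\subsection{Loss bounds}

\begin{theorem}\label{t:loss}
For every design, the mechanism \eqref{e:dist} is truthful, and for every
$y\in\R^n$,
\[
\E[L(w(Q^k))]\le(1+q^2)\,L(w^*)\le(1+d^2)\,L(w^*).
\]
\end{theorem}

In the plane we can also use the critical frames that are not maximizers. This
recovers both the unbiasedness and the constant of \cite{dw}.

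\begin{theorem}\label{t:plane}
Every design with $d=2$ has a truthful mechanism with $\E[f(y)]=w^*$ and
$\E[L(f(y))]\le3L(w^*)$ for all $y$.
\end{theorem}

\begin{proposition}\label{p:lower}
For every $d$ there is a design on which every truthful mechanism has ratio at
least $d+1$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:loss}]
For any frame with invertible $X_Q$ we have
$w(Q)-w^*=\sum_iV_iQ_i^\top(y_i-X_i^\top w^*)$, and at most $q$ terms are
nonzero. The Pythagorean theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:excess}
L(w(Q))-L(w^*)=\sum_j\|X_j^\top(w(Q)-w^*)\|^2\le q\sum_ic_i(Q)\,L_i(w^*),
\end{equation}
where $c_i(Q)=\sum_j\|X_j^\top V_i\|^2$ for active $i$, and $c_i(Q)=0$
otherwise. Fix $i$. By Lemma \ref{l:exchange},
\[
\E[c_i(Q^k)]\le\frac1Z\sum_{k:\,k_i\ge1}\ \sum_j\vol(k-e_i+e_j)^2 .
\]
A shape $k'$ occurs in this sum once for each $j$ with $k'_j\ge1$, hence at
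most $q$ times. So $\E[c_i(Q^k)]\le q$, and \eqref{e:excess} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plane}]
After a change of coordinates, $XX^\top=I$. For each shape $k$ we choose an
orthonormal basis of $\R^{n_i}$ for each active agent. Let $\mathcal F_k$
consist of the frames obtained by taking a set of $k_i$ basis vectors from each
agent $i$. The bases depend on $k$ as follows.
\begin{itemize}
\item If $k=e_i+e_j$ with $i<j$, use the left and right singular vectors of the
bilinear form $(a,b)\mapsto\det[X_ia,X_jb]$. The frames in $\mathcal F_k$ with
nonzero determinant are matched singular pairs, so they are critical.
\item If $k=2e_i$, use the right singular vectors of $X_i$. At most one frame in
$\mathcal F_k$ has nonzero determinant, and it is a maximizer.
\end{itemize}
Let $A,B\in\R^{2\times n}$ be split into blocks like $X$. The product
$A_iB_i^\top$ does not depend on the orthonormal basis of $\R^{n_i}$. So by the
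Cauchy--Binet formula, $\sum_{Q\in\mathcal F_k}\det A_Q\det B_Q$ is the
coefficient of $\prod_it_i^{k_i}$ in $\det(\sum_it_iA_iB_i^\top)$. With
$\mathcal F=\bigcup_k\mathcal F_k$ we get
\begin{equation}\label{e:cb}
\sum_{Q\in\mathcal F}\det A_Q\det B_Q=\det(AB^\top).
\end{equation}
In particular $P(Q)=\det(X_Q)^2$ is a distribution on critical frames. The
mechanism draws $Q$ from it and returns $w(Q)$.

Subtracting $X^\top w^*$ from $y$, we may assume $w^*=0$. Then $Xy=0$ and
$L(w)=\|y\|^2+\|w\|^2$. Let $X^{(t)}$ be $X$ with row $t$ replaced by $y^\top$.
Cramer's rule gives $w(Q)_t\det X_Q=\det X^{(t)}_Q$. By \eqref{e:cb}, for
$t=1,2$,
\[
\E[w(Q)_t]=\det(XX^{(t)\top})=0,\qquad
\E[w(Q)_t^2]\le\det(X^{(t)}X^{(t)\top})=\|y\|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
Take $n=d+1$ agents with one column each, and let the rows of $X$ span the
vectors with coordinate sum zero. If $\sum_iy_i=c$, then $L(w^*)=c^2/n$ and the
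residual $r(y)=y-X^\top f(y)$ has coordinate sum $c$. Let $\Delta_{c,N}$ be the
set of integer vectors with sum $c$ and all entries at least $-N$. Let $a_c$ be
the limit superior, as $N\to\infty$, of the average of $\E\|r(y)\|^2$ over
$\Delta_{c,N}$. A mechanism of ratio $\rho$ has $a_c\le\rho c^2/n$.

Truthfulness gives $r_i(y)^2\le(r_i(y+e_i)-1)^2$. Summing over $i$ and
$y\in\Delta_{c-1,N}$,
\[
\sum_{y\in\Delta_{c-1,N}}\|r(y)\|^2\le\sum_{y\in\Delta_{c,N}}\sum_i(r_i(y)-1)^2
=\sum_{y\in\Delta_{c,N}}\big(\|r(y)\|^2-2c+n\big).
\]
Since $|\Delta_{c,N}|/|\Delta_{c-1,N}|\to1$, we get $a_c\ge a_{c-1}+2c-n$. Thus
$a_c\ge c^2-nc$, and letting $c\to\infty$ gives $\rho\ge n$.
\end{proof}

\section{Linear regression with other losses}

Under the square loss, the labels of an agent move the minimum of $L_i$ but
leave its Hessian fixed. This is why a critical frame can be computed from
public information. Under any other loss the labels also control the curvature.
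We show that any amount of such control is enough to make the ratio unbounded.

\begin{theorem}\label{t:other}
Let $\ell$ be a loss that is not of the form $cr^2$. For every $\rho\ge1$ there
is a design with $d=2$, two agents and $O(\rho)$ columns on which no truthful
mechanism has ratio $\rho$.
\end{theorem}

It follows that $\rho_d(\ell)=\infty$ for all $d\ge2$. Indeed, add a third
agent with columns $e_3,\dots,e_d$ and labels $0$. The first two coordinates of
a truthful mechanism for this design form a truthful mechanism for the planar
design, with no larger ratio.

\subsection{Proof of Theorem \ref{t:other}: the design}

\paragraph{Curvature.}
For $b\in\R$ let $\phi_b(r)=\ell(b+r)+\ell(b-r)-2\ell(b)$. This function is
even, convex and zero at $0$. Hence it is superadditive on $[0,\infty)$, and
$t\phi_b(r)\le\phi_b(tr)$ for $t\ge1$. If it is positive away from $0$, as
$\phi_0$ is, then it is strictly increasing on $[0,\infty)$. Put
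\[
\kappa(b)=\lim_{r\to0}\phi_b(r)/r^2\in[0,\infty]
\]
whenever the limit exists. The second derivative of $\ell$ is a nonzero
positive measure $\nu$, and $\phi_b(r)=\int_0^{|r|}\nu([b-t,b+t])\,dt$. We use
the differentiation theorem for measures \cite[Chapter 7]{rudin}. It gives that
$\kappa$ is finite and equals the density of the absolutely continuous part of
$\nu$ Lebesgue almost everywhere, and that $\kappa=\infty$ almost everywhere
for the singular part. So $\kappa$ takes a finite value and a positive value.
Let $\alpha$ and $\bar\alpha$ be the infimum and supremum of its values. There
are two cases.
\begin{itemize}
\item[(A)] $\alpha=0$ or $\bar\alpha=\infty$. Then for every $K>0$ there are
$b,b'$ with $\kappa(b)>K\kappa(b')$.
\item[(B)] $0<\alpha\le\bar\alpha<\infty$. Then $\nu$ has no singular part,
$\ell'$ is Lipschitz, and $\alpha,\bar\alpha$ are the essential infimum and
supremum of $\ell''$. Since $\ell$ is not quadratic, $\alpha<\bar\alpha$.
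\end{itemize}

\paragraph{Design and types.}
In each case we will choose a number $\eta\in(0,1/100]$ and a finite list
$\mathcal E$ of vectors in $\R^2$ whose lengths sum to at most $1$. Put
$M=8\rho/\eta$. Agent 1 has the list $Me_1,e_2,\mathcal E$, and agent 2 has the
list $e_1,Me_2,\mathcal E$. For each $x$ in its list, an agent owns the two
columns $x$ and $-x$.

Given a \emph{peak} $p\in\R^2$ and \emph{offsets} $b_x\in\R$, label the columns
$\pm x$ by $\pm x^\top p-b_x$. Up to an additive constant, the loss of the agent
at $w$ is
\[
F(w-p),\qquad\text{where}\quad F(h)=\sum_x\phi_{b_x}(x^\top h).
\]
We call such a labeling a \emph{type} if $F(h)>0$ for all $h\ne0$. We use the
same letter for a type and for the function $w\mapsto F(w-p)$: the letter $u$
for agent 1, and $v$ for agent 2. A type is \emph{exact} if all its offsets are
$0$, in which case the additive constant is $0$. For exact types of agent 1,
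superadditivity gives
\begin{equation}\label{e:exact}
\phi_0\big(\max\{M|h_1|,|h_2|\}\big)\le F(h)\le\phi_0\big(M|h_1|+2\|h\|\big).
\end{equation}
The same holds for agent 2 with the coordinates exchanged.

\paragraph{Option sets.}
Suppose that a truthful mechanism has ratio $\rho$ on this design. If both
agents are exact with the same peak $p$, then $L(w^*)=0$, so the output is $p$
almost surely. Thus almost every rule $f$ has this property for all rational
$p$. We consider only such rules.

For a type $u$, let $O(u)$ be the closure of the set of outputs $f(u,v)$ over
all types $v$. Define $O(v)$ symmetrically. Then:
\begin{itemize}
\item[(O1)] $f(u,v)$ minimizes $v$ over $O(u)$, and minimizes $u$ over $O(v)$.
\item[(O2)] $O(u)$ contains the peak of $u$, and $O(v)$ contains the peak of $v$.
\end{itemize}
The first fact is truthfulness. For the second, let $u$ have peak $p$ and let
$v$ be exact with a rational peak $p'$. Agent 1 can obtain $p'$ by reporting
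the exact type with that peak, so $u(f(u,v))\le u(p')$. As $p'\to p$, this
forces $f(u,v)\to p$.

\paragraph{Good scales.}
Let $\mathbf 1=(1,1)^\top$. Let $u_0$ be exact with peak $0$, and let $v_s$ be
exact with peak $s\mathbf 1$. Call the scale $s>0$ \emph{good} for $f$ if
$z=f(u_0,v_s)$ satisfies
\begin{equation}\label{e:good}
|z_1|\le\eta s\qquad\text{and}\qquad|z_2-s|\le\eta s .
\end{equation}
By \eqref{e:exact}, the point $(0,s)^\top$ has total loss at most
$2\phi_0(2s)$. A point that violates \eqref{e:good} has total loss greater than
$\phi_0(8\rho s)\ge4\rho\,\phi_0(2s)$. By Markov's inequality, \emph{every
scale is good with probability at least $1/2$}. We contradict this in both
cases.

\subsection{Case A: unbounded variation of the curvature}\label{s:A}

Here the offsets let an agent switch off all but two vectors of its list. Set
\[
\eta=1/100,\qquad\gamma=\eta/4,\qquad\Lambda=2(M+2),\qquad
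\theta=\gamma/(4\Lambda).
\]
Consider the following pairs $(x,x')$ of independent vectors:
\begin{itemize}
\item the \emph{square} pair $(e_1,e_2)$;
\item the \emph{diagonal} pair $(e_1-e_2,\ \eta\mathbf 1)$;
\item a \emph{probe} pair $(e^\perp,\theta e)$ for each $e$ in a $\theta/10$-net
of the unit circle, where $e^\perp$ is a unit vector orthogonal to $e$.
\end{itemize}
Let $\mathcal E$ list all these vectors, multiplied by a common $c>0$ that makes
their total length at most $1$. There are $O(\rho)$ of them.

To \emph{select} a pair, give its two vectors the offset $b$ and all other
vectors the offset $b'$. The other vectors contribute at most
$\phi_{b'}((M+2)\|h\|)$ to $F(h)$. There is $c'>0$ such that
$\frac c{10}(|x^\top h|+|x'^\top h|)\ge c'\|h\|$ for all pairs and all $h$. By
(A), choose $b,b'$ with $c'^2\kappa(b)>(M+2)^2\kappa(b')$. Then $\phi_b$ is
positive away from $0$, and there is $s_0>0$ with
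$\phi_{b'}((M+2)r)\le\phi_b(c'r)$ for $0\le r\le s_0$. So selecting a pair
gives a type with
\begin{equation}\label{e:select}
\phi_b\big(c\max\{|x^\top h|,|x'^\top h|\}\big)\le F(h)\le
\phi_b\big(1.1\,c\,(|x^\top h|+|x'^\top h|)\big).
\end{equation}
The lower bound holds for all $h$, and the upper bound for $\|h\|\le s_0$.

Call a type \emph{round} if $F(h')\le F(h)$ whenever
$\Lambda\|h'\|\le\|h\|\le s_0$. By \eqref{e:exact} and \eqref{e:select}, the
exact, square and diagonal types are round. The option set of a round type is
almost determined by its peak.

\begin{lemma}\label{l:transfer}
Let $u,u'$ be round types with the same peak $p$. If $z\in O(u)$ and
$\|z-p\|\le s_0$, then some $z'\in O(u')$ has $\|z'-z\|\le2\gamma\|z-p\|$. The
same holds for agent 2.
\end{lemma}
\begin{proof}
Place the origin at $p$. By (O2) we may assume $z\neq0$. Take $e$ in the net
within $\theta/10$ of $z/\|z\|$, and let $v$ select its probe pair, with peak
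$z$. By (O1), $f(u,v)=z$. Put $z'=f(u',v)$. By (O1) and (O2),
\[
u(z')\ge u(z),\qquad u'(z')\le u'(z),\qquad v(z')\le v(0).
\]
The last inequality and \eqref{e:select} give
$|e^{\perp\top}(z'-z)|\le\frac54\theta\|z\|$ and
$|e^\top(z'-z)|\le\frac54\|z\|$. Hence $z'=\lambda z+\xi$ with
$\lambda\ge-1/4$ and $\|\xi\|\le2\theta\|z\|$. Since
$\Lambda\|2\xi/\gamma\|\le\|z\|$, roundness and convexity give
$u(\pm\xi/\gamma)\le u(z)/2$, and likewise for $u'$.

If $\lambda\le1-\gamma$, then $|\lambda|\le1-\gamma$ and
\[
u(z')\le(1-\gamma)\,u\Big(\frac{\lambda z}{1-\gamma}\Big)
+\gamma\,u(\xi/\gamma)<u(z).
\]
If $\lambda\ge1+\gamma$, then
\[
u'(z)\le\frac1\lambda u'(z')
+\Big(1-\frac1\lambda\Big)u'\Big(\frac{-\xi}{\lambda-1}\Big)<u'(z).
\]
Both are impossible. So $|\lambda-1|<\gamma$, and
$\|z'-z\|\le(\gamma+2\theta)\|z\|\le2\gamma\|z\|$.
\end{proof}

We claim that $s=s_0/2$ is not good for any $f$. Suppose that $z=f(u_0,v_s)$
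satisfies \eqref{e:good}. Let $u'$ be the square type with peak $0$, and let
$v'$ be the diagonal type with peak $s\mathbf 1$. We apply Lemma
\ref{l:transfer} three times. Each time the point lies within $2s$ of the peak,
so it moves by at most $\eta s$.

First, $O(v')$ contains a point within $\eta s$ of $z$. By (O1) and
\eqref{e:exact}, the output $a=f(u_0,v')$ has $M|a_1|\le2M\eta s+3s$, and so
$|a_1|\le3\eta s$. Also $v'(a)\le v'(0)$ by (O2), so \eqref{e:select} gives
$|a_1-a_2|\le2.2\,\eta s$. Thus $\|a\|\le7\eta s$.

Second, since $a\in O(v')$, the set $O(v_s)$ contains a point of norm at most
$8\eta s$. By (O1) and \eqref{e:select}, the output $a'=f(u',v_s)$ has
$|a'_2|\le13\eta s$.

Third, $O(u')$ contains a point within $\eta s$ of $z$. By (O1) and
\eqref{e:exact} for agent 2, $|a_2'-s|\le3\eta s$.

The last two bounds give $1\le16\eta$, a contradiction. This finishes Case A.

\subsection{Case B: bounded variation of the curvature}\label{s:B}

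Now $\alpha r^2\le\phi_b(r)\le\bar\alpha r^2$ for all $b$ and $r$, so no vector
can be switched off. We show instead that a rule has few good scales. Set
$\eta=\frac1{100}\sqrt{\alpha/\bar\alpha}$, and let $\mathcal E$ consist of the
single vector $\mathbf 1/2$. Agent 1 then has three pairwise independent
vectors $x_1,x_2,x_3$. All types are continuously differentiable. The constants
below depend on $\ell$ and $\rho$, but not on $f$.

\begin{lemma}\label{l:angle}
There is $c>0$ with the following property. For every type $v$, the output
$z=f(u_0,v)$ and the gradient $g=\nabla v(z)$ satisfy
$g^\top z\le-c\,\|g\|\|z\|$.
\end{lemma}
\begin{proof}
Assume $z\ne0$ and $g\neq0$, and put $a=\nabla u_0(z)$. For
$\beta\in[\alpha,\bar\alpha]^3$ let $B_\beta=\sum_k\beta_kx_kx_k^\top$.

Take offsets $b_1,b_2,b_3$ at which $\kappa$ exists. Let
$\beta_k=\kappa(b_k)$ and $B=B_\beta$, so that
$F(h)=h^\top Bh+o(\|h\|^2)$. Let $u_\epsilon$ have these offsets and the peak
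$z-\epsilon B^{-1}a$. Write $f(u_\epsilon,v)=z+\epsilon h_\epsilon$. By (O1)
and (O2),
\[
u_\epsilon(z+\epsilon h_\epsilon)\le u_\epsilon(z),\qquad
u_0(z+\epsilon h_\epsilon)\ge u_0(z),\qquad
v(z+\epsilon h_\epsilon)\le v(z-\epsilon B^{-1}a).
\]
The first inequality keeps $h_\epsilon$ bounded. Any limit point $h$ as
$\epsilon\downarrow0$ satisfies
\[
h^\top Bh+2a^\top h\le0,\qquad a^\top h\ge0,\qquad g^\top h\le-g^\top B^{-1}a.
\]
Hence $h=0$ and $g^\top B^{-1}a\le0$. In the plane, the adjugate of a matrix is
linear in the matrix, and
\[
\det(B_\beta)\,g^\top B_\beta^{-1}a=\sum_k\beta_kT_k,\qquad\text{where}\quad
T_k=\det[x_k,g]\det[x_k,a].
\]
By linearity in $\beta$ we conclude that
\begin{equation}\label{e:cube}
\sum_k\beta_kT_k\le0\qquad\text{for all }\beta\in[\alpha,\bar\alpha]^3 .
\end{equation}
On the other hand $a=2B_{\beta(z)}z$, where $\beta_k(z)$ is the average of
$\ell''$ over the interval $I_k(z)=[-|x_k^\top z|,|x_k^\top z|]$. If this
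interval is a point, any value in $[\alpha,\bar\alpha]$ will do.

Suppose that no $c$ works. Then there is a sequence of pairs $(z^j,g^j)$ that
satisfy \eqref{e:cube}, with $z^j/\|z^j\|\to\hat z$, $g^j/\|g^j\|\to\hat g$,
$\beta(z^j)\to\hat\beta$ and $\hat g^\top\hat z\ge0$. In the limit,
\eqref{e:cube} holds for the numbers $T_k$ formed from $\hat g$ and
$\hat a=2B_{\hat\beta}\hat z$. If $x_k^\top\hat z=0$, replace $\hat\beta_k$ by
$(\alpha+\bar\alpha)/2$. This does not change $\hat a$. Now
\[
\sum_k\hat\beta_kT_k=2\det(B_{\hat\beta})\,\hat g^\top\hat z\ge0,
\]
so $\hat\beta$ maximizes the linear form in \eqref{e:cube}, with value $0$.

Each of $\hat g$ and $\hat a$ is parallel to at most one of the three $x_k$, so
the $T_k$ are not all zero. Hence $T_k>0>T_l$ for some $k,l$, and maximality
forces $\hat\beta_k=\bar\alpha$ and $\hat\beta_l=\alpha$. In particular
$x_k^\top\hat z$ and $x_l^\top\hat z$ are nonzero, so the intervals $I_k(z^j)$
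and $I_l(z^j)$ have comparable lengths. The averages of the nonnegative
functions $\bar\alpha-\ell''$ and $\ell''-\alpha$ over the shorter interval
must then both tend to $0$. But they add up to $\bar\alpha-\alpha>0$.
\end{proof}

Fix $b$ at which $\ell'$ is differentiable. Let $G$ be the function $F$ of
agent 2 when all its offsets equal $b$. Then
\begin{equation}\label{e:G}
\alpha\,(M^2h_2^2+h_1^2)\le G(h)\le\bar\alpha\,(M^2h_2^2+2\|h\|^2),\qquad
\nabla G(h)^\top h=2G(h)+o(\|h\|^2)\quad(h\to0).
\end{equation}
The two-sided bound also holds for the exact types of agent 2. Let $z(s)$ be
the output when agent 1 reports $u_0$ and agent 2 reports the type
$G(\cdot-s\mathbf 1)$. Put
\[
h(s)=z(s)-s\mathbf 1,\qquad g(s)=\nabla G(h(s)),\qquad
D(s)=G(h(s))=\min_{w\in O(u_0)}G(w-s\mathbf 1).
\]
Since $0\in O(u_0)$, we have $0\le D(s)\le Cs^2$ and $\|h(s)\|\le Cs$ for a
constant $C$. So $D$ is locally a minimum of uniformly Lipschitz functions, and
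is locally Lipschitz. The function $t\mapsto G(z(s)-t\mathbf 1)$ touches $D$
from above at $t=s$. Hence $D'(s)=-g(s)^\top\mathbf 1$ for almost every $s$,
and
\[
sD'(s)-2D(s)=-g(s)^\top z(s)+\big(g(s)^\top h(s)-2G(h(s))\big).
\]
Lemma \ref{l:angle} and \eqref{e:G} now give the monotonicity formula
\begin{equation}\label{e:mono}
s\,\frac{d}{ds}\frac{D(s)}{s^2}\ \ge\
c\,\frac{\|g(s)\|\,\|z(s)\|}{s^2}-\omega(s),
\end{equation}
where $\omega\ge0$ does not depend on $f$, and $\omega(s)\to0$ as $s\to0$.

Let $s$ be a good scale and $z=f(u_0,v_s)$. We have $v_s(z)\ge\alpha s^2/4$,
and $z$ minimizes $v_s$ over $O(u_0)$. So there is a constant
$\tau\in(0,\eta]$ such that every point of $O(u_0)$ is at distance at least
$3\tau s$ from $s\mathbf 1$. Let $t\in[s,(1+\tau)s]$. Then
$\|h(t)\|\ge\tau s$, and by convexity
\[
\|g(t)\|\ge G(h(t))/\|h(t)\|\ge\alpha\tau s.
\]
Since $z\in O(u_0)$, we also have
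\[
\alpha M^2h_2(t)^2\le D(t)\le G(z-t\mathbf 1)\le\bar\alpha(4M^2\eta^2+8)s^2
\le5\bar\alpha M^2\eta^2s^2 .
\]
By the choice of $\eta$, this gives $|h_2(t)|\le s/2$, and so
$\|z(t)\|\ge s/2$. Therefore the first term on the right of \eqref{e:mono},
integrated against $dt/t$ over $[s,(1+\tau)s]$, is at least a constant $c_1>0$.

Fix an integer $J>2(C+1)/c_1$. Then fix $\sigma>0$ such that $\omega\le1/J$ on
$(0,\sigma]$. Suppose that $N$ of the scales $\sigma/2,\sigma/4,\dots,\sigma/2^J$
are good for $f$. Their intervals are disjoint. Integrating \eqref{e:mono}
against $ds/s$ over $[\sigma/2^J,\sigma]$ gives $C\ge c_1N-1$. So $N<J/2$ for
almost every $f$. But every scale is good with probability at least $1/2$, so
$\E[N]\ge J/2$. This contradiction completes the proof of Theorem
\ref{t:other}. \qed

\section{Efficient algorithm for sampling frames}

We return to the square loss. The distribution \eqref{e:dist} requires a global
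maximizer for each of exponentially many shapes. If an arbitrarily small gain
from lying is tolerated, it can be replaced by local search and multiplicative
weights \cite{ahk}.

Fix $\epsilon\in(0,1]$ and start with weights $W_1=\dots=W_m=1$. Repeat the
following $T=\lceil4m\log_2(2m)\rceil$ times.
\begin{enumerate}
\item Put $\pi_i=W_i/\sum_jW_j$, $p_i=(\pi_i+1/m)/2$ and
$\bar X=[X_1/\sqrt{p_1},\dots,X_m/\sqrt{p_m}]$.
\item Delete columns of $\bar X$ one at a time, each time keeping
$\det(\bar X_S\bar X_S^\top)$ as large as possible for the remaining set $S$.
When $|S|=d$, let $Q$ be the frame of coordinate vectors given by $S$.
\item While $\|X_j^\top V_i\|^2>(1+\epsilon)p_j/p_i$ for some active $i$ and
some $j$, perform the exchange from the proof of Lemma \ref{l:exchange}.
\item Record $Q$, and multiply each $W_i$ by $1+c_i(Q)/(4m)$.
\end{enumerate}
Return $w(Q)$ for a uniformly random recorded frame.

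\begin{theorem}
The algorithm makes $O(Td\log(n)/\epsilon)$ exchanges and has ratio $1+7q^2$.
For every recorded frame and all reports of the other agents, a lie reduces the
loss of an agent by at most a factor of $1+\epsilon$.
\end{theorem}
\begin{proof}
By \cite[Corollary 2]{dw}, the determinants left by the $|S|$ possible
deletions add up to $(|S|-d)\det(\bar X_S\bar X_S^\top)$. So step 2 ends with
$\det(\bar X_Q)^2\ge\det(\bar X\bar X^\top)/\binom nd$. Each exchange
multiplies $\det(\bar X_Q)^2$ by more than $1+\epsilon$. Every frame has
$\bar X_Q\bar X_Q^\top\preceq\bar X\bar X^\top$, which bounds the number of
exchanges.

A recorded frame has $\|X_i^\top V_i\|^2\le1+\epsilon$. In the notation of
Lemma \ref{l:key}, this means $\|E_i\|^2\le\epsilon$. A lie $\delta$ with
$\xi=Q_i^\top\delta$ results in the loss $\|r_i+E_i\xi\|^2+\|\xi\|^2$. This is
at least $\|r_i\|^2/(1+\epsilon)$, by
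$\|r_i\|\le\|r_i+E_i\xi\|+\sqrt\epsilon\,\|\xi\|$ and the Cauchy--Schwarz
inequality.

A recorded frame also has $c_i(Q)\le2/p_i$. Thus $c_i(Q)\le4m$ and
$\sum_i\pi_ic_i(Q)\le4q$, so the total weight grows by a factor of at most
$1+q/m$ per round. Let $\bar c_i$ be the average of $c_i$ over the recorded
frames. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy
\[
2^{T\bar c_i/(4m)}\le W_i\le m\,e^{Tq/m}.
\]
Hence $\bar c_i\le1+4q/\ln2\le7q$, and \eqref{e:excess} gives the ratio.
\end{proof}

\section{Conclusions}

In dimension two and higher, the square loss is the only convex loss for which
datasets held by self-interested agents can be combined truthfully with a
bounded ratio. The link with volume found in \cite{dw} is forced here: every
linear truthful rule that is exact on noiseless labels comes from a critical
point of the volume.

We have not determined the optimal ratio for $d\ge3$, where it lies between
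$d+1$ and $d^2+1$. Nor have we shown that an unbiased truthful mechanism exists
in those dimensions, or that exact truthfulness with a ratio depending only on
$d$ can be achieved in polynomial time. Theorem \ref{t:other} does not cover
mechanisms that are truthful only in expectation.

\begin{thebibliography}{99}

\bibitem{ahk}
S.~Arora, E.~Hazan, and S.~Kale.
The multiplicative weights update method: a meta-algorithm and applications.
\emph{Theory of Computing}, 8, 2012.

\bibitem{bp}
S.~Barber\`a and B.~Peleg.
Strategy-proof voting schemes with continuous preferences.
\emph{Social Choice and Welfare}, 7, 1990.

\bibitem{cpps}
Y.~Chen, C.~Podimata, A.~D. Procaccia, and N.~Shah.
Strategyproof linear regression in high dimensions.
In \emph{ACM Conference on Economics and Computation}, 2018.

\bibitem{dfp}
O.~Dekel, F.~Fischer, and A.~D. Procaccia.
Incentive compatible regression learning.
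\emph{Journal of Computer and System Sciences}, 76(8), 2010.

\bibitem{dw}
M.~Derezi\'nski and M.~K. Warmuth.
Unbiased estimates for linear regression via volume sampling.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2006.

\bibitem{fw}
M.~Feldman and Y.~Wilf.
Randomized strategyproof mechanisms for facility location and the
mini-sum-of-squares objective. arXiv:1108.1762, 2011.

\bibitem{gt}
S.~A. Goreinov and E.~E. Tyrtyshnikov.
The maximal-volume concept in approximation by low-rank matrices.
\emph{Contemporary Mathematics}, 280, 2001.

\bibitem{huang}
Y.~Huang, Y.~Pan, M.~Mitzenmacher, M.~Tambe, and Y.~Chen.
Tight efficiency guarantees for strategyproof linear regression.
arXiv:2609.33976, 2026.

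\bibitem{rudin}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{yeredor}
A.~Yeredor, B.~Song, F.~Roemer, and M.~Haardt.
A ``sequentially drilled'' joint congruence (SeDJoCo) transformation with
applications in blind source separation and multiuser MIMO systems.
\emph{IEEE Transactions on Signal Processing}, 60(6), 2012.

\bibitem{zhou}
L.~Zhou.
Impossibility of strategy-proof mechanisms in economies with pure public goods.
\emph{Review of Economic Studies}, 58(1), 1991.

\end{thebibliography}
\end{document}
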